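# Optimal Rates for Demimetric Fixed Point Problems and Generalized Mixed Equilibrium Problems under Linear Transformations of UMD Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $B$ be a bounded linear operator from a Banach space $X$ into a smooth, strictly convex and reflexive Banach space $E$. Let $T$ be a demimetric mapping of $E$ with a fixed point in the image of the unit ball of $X$. When $X$ is a UMD space, such as $\ell_p$ or $L_p$ with $1<p<\infty$, we determine the smallest residual $\|Bx-TBx\|$ that $N$ evaluations of $T$ can guarantee. It is given by a volume formula, up to an absolute factor in $N$ and a factor depending only on the UMD constant. The formula holds for every $B$ and every $N$, with no logarithmic loss. When $X$ is a Hilbert space, we express the answer through approximation numbers and attain it by an explicit scheme. For UMD spaces we also obtain the optimal power rates for monotone generalized mixed equilibrium problems and for convex minimization, when the subgradients are bounded through $B$. Finally, we show that the formula fails for some reflexive spaces, where even sequential fat-shattering does not determine whether the rate $1/N$ is attainable.

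## 1. Introduction

Let $X$ be a real Banach space and let $C\subset X$ be nonempty, closed and convex. Given $F:C\times C\to\mathbb R$, $\varphi:C\to\mathbb R$ and $A:C\to X^*$, the generalized mixed equilibrium problem (GMEP) of Peng and Yao [2] asks for $x\in C$ with

$$\Theta(x,y):=F(x,y)+\varphi(y)-\varphi(x)+\langle Ax,y-x\rangle\ge0\qquad\forall y\in C.\tag{1}$$

It contains variational inequalities ($F=0$, $\varphi=0$) and convex minimization ($F(x,y)=f(y)-f(x)$, $\varphi=0$, $A=0$). Such problems are often treated together with fixed point problems for the following class of Takahashi [3].

**Definition 1.1** Let $E$ be a smooth Banach space with duality mapping $J$, and let $k<1$. A mapping $T:E\to E$ with nonempty fixed point set $F(T)$ is *$k$-demimetric* if

$$\langle J(u-Tu),u-p\rangle\ge\tfrac{1-k}{2}\|u-Tu\|^2\qquad\forall u\in E,\ p\in F(T).$$

It is *demiclosed* if $u_n\rightharpoonup u$ and $u_n-Tu_n\to0$ imply $Tu=u$.

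In [1], the equilibrium problems are coupled with the conditions $Bx\in F(T_i)$. Here $B$ is a bounded linear operator from a Hilbert space into $E$, and the $T_i$ are demimetric. Strong convergence is proved for a viscosity scheme built on the step

$$z_n=x_n-\tau B^*\sum_{i\ge1}\pi_iJ(Bx_n-T_iBx_n),\qquad \pi_i>0,\quad\sum_i\pi_i=1.\tag{2}$$

That paper asks for a theory in Banach spaces such as $\ell_p$. Its iterates, however, remain in a Hilbert space, and it does not estimate how the transformation $B$ affects the work required.

For convex minimization, questions of the latter kind go back to Nemirovski and Yudin [4]. Srebro and Sridharan [5] bounded the number of evaluations from below by a fat-shattering dimension. Sridharan [6, Section 10.1.2] asked whether this dimension determines the complexity.

Recently, Bullins, Guzmán, Martínez-Rubio and Molina [7] obtained a general upper bound through the larger, sequential, fat-shattering dimension. They deduced the optimal rates for $\ell_q$-Lipschitz functions on $\ell_p$-balls up to logarithmic factors. Related methods appear in [8] [9]. The fastest dimension-free rate obtained for Lipschitz functions in these works is $1/N$, again up to logarithms.

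This leaves two questions.

1) For a given operator $B$, on a Hilbert space or on a space such as $\ell_p$, what is the best residual that $N$ evaluations of a demimetric mapping can guarantee, up to constants?

2) Does the same quantity govern the GMEP and convex minimization?

We answer the first question for every operator on a UMD space (Theorems 3.1 and 3.3). For these spaces, and subgradients bounded through $B$, we answer the second affirmatively at every power rate $N^{-\alpha}$, $\alpha>0$ (Theorem 4.1). Theorem 5.2 shows that reflexivity cannot replace the UMD property in the first answer. Throughout, we count evaluations and not arithmetic operations.

## 2. Preliminaries

Let $X$ be a real Banach space and let $E$ be smooth, strictly convex and reflexive. Let $B:X\to E$ be bounded and linear. We write $U$ and $G$ for the closed unit balls of $X$ and $E^*$. Logarithms are natural, and $\log_+=\max\{\log,0\}$.

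A mapping $T$ is $k$-demimetric exactly when $I-\frac{1-k}2(I-T)$ is $(-1)$-demimetric. We may therefore fix $k=-1$. Call $T$ *admissible* if it is $(-1)$-demimetric and demiclosed and has a fixed point in $B(U)$.

A *method* chooses $x_1,\dots,x_N\in X$, each as a function of the earlier values $TBx_s$. The optimal residual is

$$e_N(B)=\inf_{\text{methods}}\ \sup_{T\text{ admissible}}\ \min_{t\le N}\|Bx_t-TBx_t\|.$$

For general $k$ and a ball of radius $R$, this number is multiplied by $2R/(1-k)$.

**Definition 2.1** For $g_1,\dots,g_n\in G$, put
$$L(g_1,\dots,g_n)=\{(\langle g_i,Bx\rangle)_{i\le n}:x\in U\}\subset\mathbb R^n.$$

1) The *volume numbers* of $B$ are
$$v_n(B)=\sup_{g_i\in G}\operatorname{vol}_n\big(L(g_1,\dots,g_n)\big)^{1/n},\qquad w_s(B)=\sup_{n\ge1}2^{-s/n}v_n(B)\quad(s>0).$$

2) The *cube number* $\rho_n(B)$ is the supremum of the $r\ge0$ such that some $L(g_1,\dots,g_n)$ contains $[-r,r]^n$.

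3) A *tree of depth $n$ and margin $r$* assigns to each $\sigma\in\{\pm1\}^n$ a point $q_\sigma\in U$ and pairs $(g_t,s_t)\in G\times\mathbb R$, $t\le n$. The pair $(g_t,s_t)$ depends only on $\sigma_1,\dots,\sigma_{t-1}$, and
$$\sigma_t(\langle g_t,Bq_\sigma\rangle-s_t)\ge r\qquad\forall t\le n.$$
The *tree number* $\tau_n(B)$ is the supremum of the margins of such trees.

The numbers $\rho_n$ and $\tau_n$ are the inverse functions of the fat-shattering dimension and of its sequential version [10].

The space $X$ is *UMD* if there is a constant $\beta$ such that
$$\mathbb E\Big\|\sum_u\theta_ud_u\Big\|^2\le\beta^2\,\mathbb E\Big\|\sum_ud_u\Big\|^2$$
for all finite $X$-valued martingale difference sequences $(d_u)$ and all signs $\theta_u$. Hilbert spaces have $\beta=1$. For $1<p<\infty$, the spaces $\ell_p$ and $L_p$, the Schatten $p$-classes, and their closed subspaces and quotients are UMD. Every UMD space is reflexive. See [11] for these facts.

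**Lemma 2.2** The following results are known.

1) ([12]) A nonnegative martingale $(f_u)$ starting at $1$ satisfies $\mathbb P\big(\sum_u(f_u-f_{u-1})^2>\lambda^2\big)\le3/\lambda$ for $\lambda>0$.

2) ([13]) A log-concave density on $\mathbb R$ with standard deviation $s$ is bounded by $1/s$. For a log-concave density on $\mathbb R^n$, a half-space whose boundary contains the barycentre has probability between $1/e$ and $1-1/e$.

3) (McMullen's inequality, see [14]) If $Q\subset\mathbb R^D$ is compact and convex and $\xi$ is a standard Gaussian vector, then
$$(2\pi)^{-D/2}\int e^{-\operatorname{dist}(y,Q)^2/2}\,dy\le\exp\Big(\mathbb E\sup_{y\in Q}\langle y,\xi\rangle\Big).$$

**Lemma 2.3** Let $H_1,\dots,H_n$ be closed half-spaces of $E$ with a common point, and let $\varepsilon>0$. For each $u\in E$, choose an index $t(u)$ with
$$\operatorname{dist}(u,H_{t(u)})\ge\min\{\varepsilon,\max_t\operatorname{dist}(u,H_t)\}.$$
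Let $Tu$ be the point of $H_{t(u)}$ nearest to $u$. Then $T$ is $(-1)$-demimetric and demiclosed, and $F(T)=\bigcap_tH_t$.

*Proof.* The right-hand side of the displayed inequality is weakly continuous in $u$ and vanishes only on $\bigcap_tH_t$. This gives the fixed point set and demiclosedness. For $p\in\bigcap_tH_t$, the nearest point satisfies $\langle J(u-Tu),Tu-p\rangle\ge0$. Adding $\|u-Tu\|^2$ gives the demimetric inequality. ∎

A *strategy* chooses $x_t\in X$ as a function of the earlier *answers* $g_1,\dots,g_{t-1}\in G$. The resulting game is a form of the max-regret game of [7] in which each loss vanishes at the point played.

**Lemma 2.4** We have
$$e_N(B)=\inf_{\text{strategies}}\ \sup_{g_1,\dots,g_N\in G}\ \sup_{q\in U}\ \min_{t\le N}\langle g_t,B(x_t-q)\rangle.\tag{3}$$
In particular, $\tau_N(B)\le e_N(B)$.

*Proof.* Given a strategy and an admissible $T$, put $r_t=Bx_t-TBx_t$. Answer $g_t=Jr_t/\|r_t\|$, or $g_t=0$ if $r_t=0$. If $Bq\in F(T)$, then $\|r_t\|\le\langle g_t,B(x_t-q)\rangle$. This proves "$\le$" in (3).

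Conversely, let $\varepsilon>0$ be smaller than the right-hand side of (3). Turn a given method into a strategy as follows. After an answer $g_t\ne0$, put
$$H_t=\{u:\langle g_t,Bx_t-u\rangle\ge\varepsilon\},$$
and report the point of $H_t$ nearest to $Bx_t$ as the value $TBx_t$. If $Bx_t$ has occurred before, repeat the earlier report instead. After a zero answer, continue arbitrarily.

By the choice of $\varepsilon$, there are nonzero answers and $q\in U$ with $Bq\in\bigcap_tH_t$. Let $t(u)$ be the first $t$ with $u=Bx_t$ if there is one, and the index of a farthest half-space otherwise. Lemma 2.3 gives an admissible $T$ that agrees with all the reports. Each of the $N$ residuals is at least $\varepsilon$. This proves (3).

Finally, take a tree of depth $N$ and margin $r$. At step $t$, choose $\sigma_t$ with $\sigma_t(\langle g_t,Bx_t\rangle-s_t)\le0$ and answer $-\sigma_tg_t$. For $q=q_\sigma$, the minimum in (3) is at least $r$. ∎

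## 3. Main Results

We keep the assumptions on $X$, $E$ and $B$ from Section 2.

**Theorem 3.1** Let $X$ be a UMD space with constant $\beta$. Then, for every $B:X\to E$ and every $N\ge1$,

$$\frac1{17}\,w_{2N}(B)\le\tau_N(B)\le e_N(B)\le96\,\beta\,w_{N/20000}(B).\tag{4}$$

The first two inequalities hold for every Banach space $X$.

The upper bound rests on the next lemma, which turns the failure of all methods into a single martingale.

**Lemma 3.2** Let $X$ be reflexive and $0<\varepsilon<e_N(B)$. On some finite filtered probability space there are a $U$-valued martingale $q_0,\dots,q_N$ and an adapted $G$-valued sequence $g_1,\dots,g_N$ such that, at every sample point,

$$\langle g_t,B(q_{t-1}-q_N)\rangle>\varepsilon\qquad(1\le t\le N).\tag{5}$$

*Proof.* Fix $\varepsilon'\in(\varepsilon,e_N(B))$. Call a convex set $V\subset U$ *$n$-hard* if, against every strategy, there are answers $g_1,\dots,g_n$ and a point $q\in V$ with $\langle g_t,B(x_t-q)\rangle>\varepsilon'$ for all $t\le n$. Thus $0$-hard means nonempty. By (3), $U$ is $N$-hard.

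We show by induction that an $n$-hard set $V$ carries a $V$-valued martingale with constant initial value that satisfies (5) with $n$ in place of $N$. The case $n=0$ is trivial.

Let $V$ be $n$-hard with $n\ge1$. For each $x\in U$ there is $g_x\in G$ such that
$$V_x=\{q\in V:\langle g_x,B(x-q)\rangle>\varepsilon'\}$$
is $(n-1)$-hard. Otherwise we could play $x$ and follow each answer by a strategy witnessing the failure of hardness, and $V$ would not be $n$-hard. By induction, $V_x$ carries a martingale of length $n-1$ with some initial value $p_x\in V_x$.

The weakly open sets
$$O_x=\{y\in X:\langle g_x,B(y-x)\rangle>\varepsilon-\varepsilon'\}$$
cover the weakly compact set $U$. Choose a finite subcover $O_{x^1},\dots,O_{x^m}$. On the polytope $P=\operatorname{conv}\{p_{x^i}:i\le m\}\subset V$, take a continuous partition of unity $(\lambda_i)$ subordinate to this cover. By Brouwer's theorem there is $q_0\in P$ with
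$$q_0=\sum_i\lambda_i(q_0)\,p_{x^i}.$$

Start at $q_0$ and choose $i$ with probability $\lambda_i(q_0)$. Put $q_1=p_{x^i}$ and $g_1=g_{x^i}$, and continue with the martingale and functionals carried by $V_{x^i}$. The result is a martingale in $V$. For each $i$ of positive probability we have $q_0\in O_{x^i}$ and $q_n\in V_{x^i}$. Hence
$$\langle g_1,B(q_0-q_n)\rangle>(\varepsilon-\varepsilon')+\varepsilon'=\varepsilon.$$
The inequalities for $t\ge2$ hold by induction. ∎

*Proof of Theorem 3.1.* The middle inequality is in Lemma 2.4.

**Step 1. The lower bound.** Let $0<17r<w_{2N}(B)$. Then some $L=L(g_1,\dots,g_n)$ has volume greater than $4^N(17r)^n$.

Let $L'\subset L$ be convex with volume greater than $(17r)^n$, and let $Y$ be uniform on $L'$. Some coordinate $Y_i$ has standard deviation greater than $4r$. Otherwise, subadditivity of entropy and the Gaussian entropy bound would give
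$$\operatorname{vol}L'\le(4r\sqrt{2\pi e})^n<(17r)^n.$$

The density of $Y_i$ is log-concave. Let $s$ be its median. By Lemma 2.2(2), each of the convex sets $L'\cap\{y_i\ge s+r\}$ and $L'\cap\{y_i\le s-r\}$ has at least a quarter of the volume of $L'$.

Starting from $L$, we can therefore split $N$ times along every branch, and all the final sets are nonempty. This gives a tree of depth $N$ and margin $r$, and proves the first inequality.

**Step 2. A good sample point.** Let $0<\varepsilon<e_N(B)$ and apply Lemma 3.2. Put
$$d_u=q_u-q_{u-1},\qquad c_t=-\langle g_t,Bd_t\rangle,\qquad M_{tu}=-\frac{\langle g_t,Bd_u\rangle}{c_t}.$$
Taking the conditional expectation of (5) at time $t$ gives $c_t\ge\varepsilon$. Clearly $M_{tt}=1$.

For fixed $t$, the sequence
$$f_u=\frac{\langle g_t,B(q_{t-1}-q_u)\rangle}{c_t},\qquad t\le u\le N,$$
is a martingale starting at $1$ with differences $M_{tu}$. It is nonnegative by (5).

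Call $t$ *good* if $\sum_{u>t}M_{tu}^2\le144$. By Lemma 2.2(1), each $t$ is good with probability at least $3/4$. Hence, with probability at least $1/2$, there are at least $N/2$ good indices.

Let $\theta_u$ be independent random signs. Since $\|q_N-q_0\|\le2$, the UMD inequality gives $\mathbb E\,\mathbb E_\theta\|\sum_u\theta_ud_u\|\le2\beta$. So, with probability at least $2/3$,
$$\mathbb E_\theta\Big\|\sum_u\theta_ud_u\Big\|\le6\beta.\tag{6}$$
From now on, fix a sample point at which both events occur.

**Step 3. An almost triangular submatrix.** Colour the good indices with $144\cdot64=9216$ colours, in decreasing order of the index. Give $t$ a colour that minimizes the sum of $M_{tu}^2$ over the later indices $u$ of that colour. This sum is at most $1/64$.

The largest colour class $\mathcal I$ has $n\ge N/20000$ elements, and
$$\sum_{u\in \mathcal I,\ u>t}M_{tu}^2\le\frac1{64}\qquad\forall t\in \mathcal I.\tag{7}$$

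**Step 4. A large minor.** Restrict $M$ to $\mathcal I\times \mathcal I$, and let $P$ be its strictly upper triangular part. Then $M-P$ is lower triangular with unit diagonal. Expanding the determinant of a sum gives
$$1=\det(M-P)=\sum_{S,S'\subset \mathcal I,\ |S|=|S'|}\pm\det M_{S,S'}\ \det P_{\mathcal I\setminus S,\,\mathcal I\setminus S'}.$$

There are at most $4^n$ terms. By (7) and Hadamard's inequality, the minor of $P$ has absolute value at most $8^{-(n-|S|)}$. Hence some $S,S'$ of a common size $j$ satisfy $|\det M_{S,S'}|\ge2^n8^{-j}$. Since $n\ge1$, we have $j\ge1$. As $c_t\ge\varepsilon$,
$$\big|\det(\langle g_t,Bd_u\rangle)_{t\in S,\,u\in S'}\big|\ge2^n(\varepsilon/8)^j.\tag{8}$$

**Step 5. Passage to volume.** Let $a$ be uniform on $[-1,1]^{S'}$. By (6) and the contraction principle, $\mathbb E\|\sum_{u\in S'}a_ud_u\|\le6\beta$. Thus the set of $a$ in this cube for which
$$\frac1{12\beta}\sum_{u\in S'}a_ud_u\in U$$
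has volume at least $2^{j-1}\ge1$.

Apply the functionals $B^*g_t$, $t\in S$, to these points of $U$. By (8),
$$v_j(B)^j\ge2^n\Big(\frac{\varepsilon}{96\beta}\Big)^j.$$
Therefore $\varepsilon\le96\beta\,2^{-n/j}v_j(B)\le96\beta\,w_{N/20000}(B)$. Letting $\varepsilon\uparrow e_N(B)$ completes the proof. ∎

This proof establishes the existence of a method without exhibiting one. In the setting of [1], both the method and the formula can be made explicit. Let
$$a_n(B)=\inf\{\|B-B_0\|:\operatorname{rank}B_0<n\},\qquad \Lambda_B(r)=\sum_{n\ge1}\log_+\frac{a_n(B)}{r\sqrt n}.$$

**Theorem 3.3** Let $X$ be a Hilbert space and let $T$ be admissible. Given $N$, put $x_1=0$ and

$$\begin{cases}h_t=B^*J(Bx_t-TBx_t),\\[2pt] C_t=\{z\in\operatorname{span}(h_1,\dots,h_t):\langle h_s,z-x_s\rangle\le0\ \ \forall s\le t\},\\[2pt] x_{t+1}=\text{the barycentre of }C_t\text{ with weight }e^{-N\|z\|^2/10}.\end{cases}\tag{9}$$

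Then, for every $\varepsilon>0$:

1) if $N>10\,\Lambda_B(\varepsilon/10)$, then $\min_{t\le N}\|Bx_t-TBx_t\|\le\varepsilon$;

2) if $N\le\frac12\Lambda_B(17\varepsilon)$, then $e_N(B)\ge\varepsilon$.

*Proof.* 1) By Lemma 2.2(2), every cut leaves a set of positive Gaussian measure, so (9) is well defined. Suppose that all $N$ residuals exceed $\varepsilon$, and take $q\in U$ with $Bq\in F(T)$. Divide each $h_t$ by the norm of the corresponding residual, which does not change (9). Then $h_t\in B^*(G)$ and $\langle h_t,x_t-q\rangle>\varepsilon$.

Let $Z$ be a centred Gaussian vector with covariance $(5/N)I$ on $\operatorname{span}(q,h_1,\dots,h_N)$. In this space, put
$$\Omega_t=\{z:\langle h_s,z-x_s\rangle\le0\ \ \forall s\le t\}.$$
Orthogonal components of $Z$ are independent, so $x_{t+1}=\mathbb E[Z\mid Z\in\Omega_t]$. Lemma 2.2(2) gives
$$\mathbb P(Z\in\Omega_N)\le(1-1/e)^N\le e^{-0.45N}.$$

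On the other hand, $\Omega_N\supset q+S$, where $S=\{z:|\langle h_t,z\rangle|\le\varepsilon\ \forall t\}$. Since $S$ is symmetric and $\|q\|\le1$,
$$\mathbb P(Z\in q+S)\ge e^{-N/10}\,\mathbb P(Z\in S).$$

Let $Y=(\langle h_t,Z\rangle)_{t\le N}$, and let $\Gamma$ be the Gram matrix of the $h_t$. Weighting the law of $Y$ by $e^{-2|Y|^2/\varepsilon^2}\le1$ gives
$$\mathbb P(Z\in S)\ge\det\Big(I+\frac{20\,\Gamma}{N\varepsilon^2}\Big)^{-1/2}\,\mathbb P(\|Y'\|_\infty\le\varepsilon),$$
where $Y'$ is a centred Gaussian vector with covariance at most $(\varepsilon^2/4)I$. By Anderson's inequality, the last probability is at least $0.954^N\ge e^{-N/20}$.

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Gamma$, padded with zeros. The preceding estimates combine to give
$$0.3N\le\frac12\sum_{j\le N}\log\Big(1+\frac{20\lambda_j}{N\varepsilon^2}\Big).\tag{10}$$

If $\operatorname{rank}B_0<n$, each $h_t$ lies within $\|B-B_0\|$ of the range of $B_0^*$. Hence $\sum_{j\ge n}\lambda_j\le Na_n(B)^2$, and so
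$$\lambda_{2n}\le\lambda_{2n-1}\le Na_n(B)^2/n.$$
Using $\log(1+u)\le\frac15+\log_+(5u)$ in (10), we get $0.3N\le0.1N+2\Lambda_B(\varepsilon/10)$. This contradicts the assumption on $N$.

2) For a subspace $V\subset X$ of dimension less than $j$, with orthogonal projection $P_V$,
$$\sup_{g\in G}\operatorname{dist}(B^*g,V)=\|B(I-P_V)\|\ge a_j(B).$$
The Euclidean unit ball of $\mathbb R^n$ has volume at least $(2/\sqrt n)^n\ge(n!)^{-1/2}$. Choosing $g_1,\dots,g_n$ successively, each nearly maximizing the distance to the span of the earlier $B^*g_i$, we obtain
$$v_n(B)^n\ge\prod_{j\le n}\frac{a_j(B)}{\sqrt j}.$$
Let $n$ be the number of positive terms of $\Lambda_B(17\varepsilon)$. Then $v_n(B)^n\ge4^N(17\varepsilon)^n$, so $w_{2N}(B)\ge17\varepsilon$. Now apply (4). ∎

**Remark 3.4** The theorems extend in two directions.

- *Infinite families.* Let the $T_i$ be $(-1)$-demimetric with a common fixed point $Bq$, $q\in U$. Put $R(x)=(\sum_i\pi_i\|Bx-T_iBx\|^2)^{1/2}$. This is finite because $\|Bx-T_iBx\|\le\|B(x-q)\|$. If $R(x)>0$, then $g=R(x)^{-1}\sum_i\pi_iJ(Bx-T_iBx)$ lies in $G$, and $\langle g,B(x-q)\rangle\ge R(x)$. Thus both upper bounds hold for $R$, with one evaluation of the sum in (2), and of $R$, per step.

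- *Randomized methods.* Take a tree of depth $4N$ and margin $r>0$, and a uniformly random $\sigma$. In Lemma 2.3, use $H_t=\{u:\sigma_t(\langle g_t,u\rangle-s_t)\ge r\}$. Let $t(u)$ be the first $t$ with $\sigma_t(\langle g_t,u\rangle-s_t)\le0$, or the index of a farthest half-space if there is none. A point $u$ determines a branch through the signs of $\langle g_t,u\rangle-s_t$, with ties broken by $+1$. Unless this branch is $\sigma$, the residual at $u$ is at least $r$, and $Tu$ depends only on $\sigma$ up to the first disagreement. Each evaluation thus reveals at most two new signs on average. By Markov's inequality, with probability at least $1/2$ all $N$ residuals are at least $r$. Since $\tau_{4N}\ge w_{8N}/17$, randomization changes only the constants in (4).

**Remark 3.5** Several ingredients have precedents. The partition of unity in Lemma 3.2 follows Browder's fixed point argument [15]. Foster, Rakhlin and Sridharan [16] used the UMD property to compare sequential and ordinary Rademacher averages in regret bounds. Scheme (9) is a Gaussian centre of gravity method, related to the Bayes point studied in [17]. Determinant estimates like (10) occur in the analysis of the second-order perceptron [18].

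## 4. An Extension to Equilibrium Problems

Consider (1) under the following assumptions.

1) The set $C\subset U$ is nonempty, closed and convex, and $\varphi$ is convex and lower semicontinuous. Both are known to the method.

2) The mapping $A$ is monotone, $F(x,x)=0$, $F(x,y)+F(y,x)\le0$, and $F(x,\cdot)$ is convex.

3) An evaluation at $y\in C$ returns some $g\in G$ such that
$$F(y,z)+\langle Ay,z-y\rangle\ge\langle g,B(z-y)\rangle\qquad\forall z\in C.$$

The error of $x\in C$ is the usual gap $\sup_{z\in C}\Theta(z,x)$. It is nonnegative and vanishes at solutions. Let $\gamma_N(B)$ be the optimal worst-case gap of deterministic methods after $N$ evaluations.

Let $\mu_N(B)$ be the corresponding optimal error for minimizing $f\circ B$ over $U$. Here $f:E\to\mathbb R$ is convex and $1$-Lipschitz, and an evaluation returns a value and a subgradient of $f$.

**Theorem 4.1** Let $X$ be a UMD space. Then
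$$\rho_{N+1}(B)\le\mu_N(B)\le\gamma_N(B)\le2e_N(B).\tag{11}$$
Moreover, for every $\alpha>0$, if one of the sequences $\rho_N,\ v_N,\ e_N,\ \gamma_N,\ \mu_N$ is $O(N^{-\alpha})$, then all five are.

*Proof.* **Step 1. The lower bounds.** The first inequality is the classical argument of [4] [5]. Suppose that $L(g_1,\dots,g_{N+1})\supset[-r,r]^{N+1}$, and regard the output as query number $N+1$. At the query $x_t$, choose an unused index $i_t$ and a sign $\sigma_t$ maximizing $\sigma_t\langle g_{i_t},Bx_t\rangle$. For a small $\eta>0$, put
$$f(u)=\max_t\big(\sigma_t\langle g_{i_t},u\rangle-t\eta\big).$$
Near $Bx_t$ the later terms are inactive, so each evaluation can be answered using only the terms already chosen. The output has value at least $-(N+1)\eta$, while the minimum over $U$ is at most $-r$.

The second inequality follows by taking $F(y,z)=f(Bz)-f(By)$.

**Step 2. The upper bound.** We combine the constraint reduction of [19] with accuracy certificates [20]. Fix $\varepsilon>e_N(B)$ and a strategy that guarantees $\varepsilon$ in (3).

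When the strategy proposes $x_t$, let $y_t$ minimize $\varphi(y)+\|B(x_t-y)\|$ over the weakly compact set $C$. The optimality condition gives $n_t\in G$ such that
$$\langle n_t,B(x_t-y_t)\rangle=\|B(x_t-y_t)\|,\qquad \varphi(z)-\varphi(y_t)\ge\langle n_t,B(z-y_t)\rangle\quad\forall z\in C.$$
Evaluate at $y_t$, obtaining $g_t$, and give the strategy the answer $(g_t+n_t)/2$.

Since $\langle g_t+n_t,B(x_t-y_t)\rangle\ge0$, every $z\in C$ satisfies
$$\Theta(z,y_t)\le-\Theta(y_t,z)\le\langle g_t+n_t,B(y_t-z)\rangle\le\langle g_t+n_t,B(x_t-z)\rangle.$$
At each $z\in U$, the least of the $N$ affine functions on the right is at most $2\varepsilon$. By the minimax theorem, some convex combination of them, with weights $\lambda_t$, is at most $2\varepsilon$ throughout $U$. These weights depend only on known data. As $\Theta(z,\cdot)$ is convex, the point $\sum_t\lambda_ty_t$ has gap at most $2\varepsilon$. This proves (11).

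**Step 3. From cubes to volumes.** We use an inequality of Sauer–Shelah type; compare [21]. Let $L\subset\mathbb R^n$ be compact and convex, and let $P_S$ denote the coordinate projections. Then
$$\operatorname{vol}_nL\le\sum_S\operatorname{vol}_{|S|}(P_SL),\tag{12}$$
where the sum runs over the sets $S$ for which $P_SL$ contains a translate of $[0,1]^S$. The empty set contributes $1$.

To see this, let $\mathbf e_i$ be the $i$-th unit vector. Comparing the lengths of fibres in that direction gives
$$\operatorname{vol}_nL\le\operatorname{vol}_{n-1}(P_{\{i\}^c}L)+\operatorname{vol}_n\big(L\cap(L-\mathbf e_i)\big).$$
Apply this to every term, for $i=1,\dots,n$ in turn. We obtain one convex set $L_S\subset\mathbb R^S$ for each $S$, with $L_S+[0,1]^S\subset P_SL$. This proves (12).

Now suppose that $\rho_j\le bj^{-\alpha}$ for all $j$. We claim that $v_n\le2Dbn^{-\alpha}$, where $D=4^{1+\alpha}e^\alpha$. We argue by induction on $n$.

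Apply (12) to $r^{-1}L(g_1,\dots,g_n)$ with $r=2b(n/2)^{-\alpha}$. A symmetric convex set that contains a cube also contains its centred translate. Hence only sizes $j=|S|\le n/2$ occur. For such $j\ge1$, the induction hypothesis gives
$$(v_j/r)^j\le D^j\big(n/(2j)\big)^{\alpha j}\le(De^\alpha)^{n/2}.$$
The same bound holds for the empty set, and there are at most $2^n$ terms. Thus $v_n\le2r(De^\alpha)^{1/2}=2Dbn^{-\alpha}$, as claimed.

Finally, $v_n=O(n^{-\alpha})$ implies $w_s=O(s^{-\alpha})$, and hence $e_N=O(N^{-\alpha})$ by Theorem 3.1. The inequalities (11) close the cycle of implications. ∎

Thus Sridharan's question has an affirmative answer at every power rate when the domain is the unit ball of a UMD space.

## 5. Examples

**Example 5.1** Let $1<p\le q<\infty$ and $s\ge0$. Define $B:\ell_p\to\ell_q$ by $Bx=(j^{-s}x_j)_j$. Then
$$e_N(B)\asymp\gamma_N(B)\asymp\mu_N(B)\asymp N^{-\alpha},\qquad \alpha=s+\frac1p-\Big(\frac1q-\frac12\Big)_+.$$

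For $s=0$, this removes the logarithmic factors from the rates of [7] [8] in the stated range of $p$ and $q$. For $p=q=2$, it gives the Sobolev-type rate $N^{-1/2-s}$ for every $s$. The corresponding result of [7] covers $s\le1/2$, up to logarithms.

*Proof.* By Theorem 4.1, it suffices to show that $\rho_n\asymp n^{-\alpha}$. Write $p',q'$ for the conjugate exponents.

For $q\ge2$, the first $n$ coordinate functionals give $\rho_n\ge n^{-\alpha}$. For $q<2$ and $n$ a power of two, the rows of a Hadamard matrix multiplied by $n^{-1/q'}$ give the same bound. Monotonicity of $\rho_n$ handles the other $n$.

Conversely, suppose that $L(g_1,\dots,g_n)\supset[-r,r]^n$. Let $c_j\in\mathbb R^n$ be the columns of the matrix with rows $g_i$. Their Euclidean norms satisfy
$$\|(|c_j|)_j\|_{q'}\le n^{1/\min(q',2)}.$$
Discard the first $\lfloor n/4\rfloor$ columns and the $\lfloor n/4\rfloor$ longest ones. The remaining norms form a sequence of $\ell_{p'}$-norm at most $(n/4)^{1/p'-1/q'}n^{1/\min(q',2)}$.

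Let $P$ be the orthogonal projection onto the orthogonal complement of the discarded columns. For each sign vector $\sigma$ there is $x\in U$ with $\sum_jj^{-s}x_jc_j=r\sigma$. Pair this identity with $P\sigma$ and average over $\sigma$. Khintchine's inequality gives
$$\frac{rn}2\le r\operatorname{tr}P\le\mathbb E\big\|(j^{-s}\langle Pc_j,\sigma\rangle)_j\big\|_{p'}\le C_{p,q,s}\,n^{1-\alpha}.\qquad∎$$

The last example shows that Theorem 3.1 does not extend to all reflexive spaces, even with tree numbers in place of volume numbers.

**Theorem 5.2** There are smooth, strictly convex and reflexive spaces $X,E$ and a bounded linear operator $B:X\to E$ such that $\tau_N(B)=O(1/N)$, and hence $w_N(B)=O(1/N)$, but
$$\limsup_{N\to\infty}\frac{N\,e_N(B)}{(\log N)^{\theta}}=\infty\qquad\text{for every }\theta<\tfrac12.$$

*Proof.* For the auxiliary nonsmooth spaces below, we define $e_N$ by (3).

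**Step 1. A bound for tree numbers.** Let $\mathcal H_B(r)$ be the infimum of the numbers $h$ for which there are probability measures $\nu$ and $\nu_x$ $(x\in U)$ on $E$ satisfying
$$\mathrm{KL}(\nu_x\|\nu)\le h,\qquad\int\langle g,y-Bx\rangle^2\,d\nu_x(y)\le r^2\qquad\forall x\in U,\ g\in G.$$
Here KL is relative entropy. We use four properties.

(a) We have $\mathcal H_{B_1+B_2}(r_1+r_2)\le\mathcal H_{B_1}(r_1)+\mathcal H_{B_2}(r_2)$.

(b) If $B$ has components $B_j$ in a finite $\ell_\infty$-sum, then $\mathcal H_B(r)\le\sum_j\mathcal H_{B_j}(r)$.

(c) If $m$ balls of radius $r$ cover $B(U)$, then $\mathcal H_B(r)\le\log m$.

(d) If $\mathcal H_B(r)\le b/r$ for all $r>0$, then $\tau_n(B)\le16b/n$.

The first three follow by using convolutions, product measures and point masses, respectively.

For (d), take a tree of depth $n$ and margin $2r$. Let $\sigma$ be uniform and, given $\sigma$, let $Y$ have law $\nu_{q_\sigma}$. By Chebyshev's inequality, $\langle g_t,Y\rangle-s_t$ has sign $\sigma_t$ with probability at least $3/4$. The chain rule and Fano's inequality show that the mutual information of $\sigma$ and $Y$ is at least
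$$n\big(\log2-\tfrac14\log4-\tfrac34\log\tfrac43\big)\ge n/8.$$
It is also at most $h$. Hence $n/8\le b/r$, which proves (d).

**Step 2. One block.** Let $m\ge2$ and $L\ge1$ be integers, and let $0<\delta\le1$. Let $z_1,\dots,z_m\in\mathbb R^D$ be unit vectors with $|\langle z_i,z_j\rangle|\le\delta$ for $i\ne j$.

The domain is $\ell_1(\{1,\dots,m\}^L)$, with unit vectors $\mathbf e_\omega$. For a word $v$, let $x(v)$ be the sum of the $x_\omega$ over all $\omega$ beginning with $v$. The range is $\ell_\infty$ over the pairs $(v,i)$ with $0\le|v|<L$ and $1\le i\le m$. Define
$$(B'x)_{v,i}=\sum_\omega\langle z_i,z_{\omega_{|v|+1}}\rangle x_\omega,\qquad (B''x)_{v,i}=-\sum_{j\ne i}\langle z_i,z_j\rangle\,x(vj),$$
and put $B_0=B'+B''$. Then $\|B_0\|\le1$. If $\omega$ begins with $v$, the entry $(B_0\mathbf e_\omega)_{v,i}$ equals $1$ when $\omega_{|v|+1}=i$, and $0$ otherwise.

We describe answers that maintain the margin $1/(2m)$ in (3) for at least $L(m-1)$ steps. Keep a word $v$, initially empty, and a set $S$ of letters, initially full. The candidates for $q$ are the $\mathbf e_\omega$ with $\omega$ beginning with $vi$ for some $i\in S$. At a query $x$, there are two cases.

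- If $(B_0x)_{v,i}\ge1/(2m)$ for some $i\in S$, answer that coordinate functional and delete $i$ from $S$.
- Otherwise, answer minus the average of the coordinate functionals $(v,i)$, $i\in S$.

In either case, every remaining candidate has margin at least $1/(2m)$. When $S=\{i\}$, replace $v$ by $vi$ and refill $S$. Each of the $L$ letters takes at least $m-1$ steps.

**Step 3. Estimates for one block.** Let $0<r<1$. On each of the $L$ levels $|v|=0,\dots,L-1$, the operator $B'$ first maps the unit ball into $Q=\operatorname{conv}\{\pm z_i\}\subset\mathbb R^D$. It then applies a map of norm at most one from Euclidean space into $\ell_\infty$.

Add Gaussian noise of covariance $r^2I$ in $\mathbb R^D$. Compare its law with the probability density proportional to $e^{-\operatorname{dist}(y,Q)^2/(2r^2)}$. By Lemma 2.2(3), the ratio of the densities is at most $\exp(\sqrt{2\log(2m)}/r)$. Alternatively, $Q$ is covered by at most $(3/r)^D$ balls of radius $r$. Thus
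$$\mathcal H_{B'}(r)\le L\min\Big\{\frac{\sqrt{2\log(2m)}}r,\ D\log\frac3r\Big\}.\tag{13}$$

For $B''$, first take $x\ge0$ with $\|x\|_1\le1$. Call $v$ *heavy* if $|v|<L$ and $x(v)>r/\delta$. Prefixes of heavy words are heavy, and there are at most $\delta/r$ maximal heavy words. Hence there are at most $m^{L\delta/r}$ possible sets of heavy words.

Put $n=\lceil m/r\rceil$. At most $Ln$ words are non-heavy children of heavy words. List them lexicographically, and record the partial sums of their masses, rounded down to multiples of $1/n$. For a given heavy set, the number of possible records is at most
$$\binom{Ln+n}{n}\le(e(L+1))^n.$$

Consider two vectors with the same heavy set and the same record. For heavy $v$, each $x(vj)$ is a difference of two partial sums, so its two values differ by at most $2/n$. For non-heavy $v$, both vectors satisfy $|(B''x)_{v,i}|\le r$. Their images under $B''$ are therefore within $2r$ of each other.

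Writing a general $x$ as $x^+-x^-$ and using (c), we get
$$\mathcal H_{B''}(4r)\le\frac{2\delta L\log m+4m\log(e(L+1))}{r}.\tag{14}$$

Now rescale, and let $r>0$ be arbitrary. If $rL\ge1$, then $\mathcal H_{B_0/L}(5r)=0$. If $rL<1$, we use (13), (14) and the inequality $u\log(3/u)\le2\sqrt u$ for $0<u\le1$. This gives
$$r\,\mathcal H_{B_0/L}(5r)\le\min\big\{\sqrt{2\log(2m)},\,2D\sqrt{rL}\big\}+2\delta\log m+\frac{4m\log(e(L+1))}{L}.\tag{15}$$

**Step 4. Many scales.** For a large even integer $\ell$, put
$$\delta=\ell^{-3},\qquad D=\ell^8,\qquad m_j=D^{2j},\qquad L_j=D^{6\ell-2j}\qquad(1\le j\le\ell).$$
The required vectors $z_i$ exist. Indeed, two independent normalized random sign vectors violate the bound $\delta$ with probability at most $2e^{-\ell^2/2}$, while $\log m_j\le16\ell\log\ell$.

Let $B_\ell$ be the direct sum of the $\ell$ corresponding blocks $B_0/L_j$, with $\ell_\infty$-sums on both sides. Each block has margin $1/(2m_jL_j)=D^{-6\ell}/2$. Playing the blocks one after another lasts at least $N_\ell=\ell D^{6\ell}/2$ steps. Hence
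$$N_\ell\,e_{N_\ell}(B_\ell)\ge\ell/4,\qquad\log N_\ell\le49\,\ell\log\ell.\tag{16}$$

Next, sum (15) over the $j$ with $rL_j<1$. For the first such $j$, bound the minimum by $\sqrt{2\log(2m_j)}$. Since $L_{j+1}=L_j/D^2$, the later minima sum to at most $\sum_{i\ge1}2D^{1-i}\le4$. The last two terms of (15), summed over all $j$, tend to zero as $\ell\to\infty$. Thus, with an absolute constant $c_0$,
$$\mathcal H_{B_\ell}(r)\le c_0\sqrt{\ell\log\ell}\,/r\qquad\forall r>0.\tag{17}$$

**Step 5. A single operator.** Take $\ell_i=2^{i^2}$ for all sufficiently large $i$. Replace the finite-dimensional norms in the domain and range of $B_{\ell_i}$ by smooth, strictly convex norms within a factor of two. This changes only the constants in (16) and (17).

Let $X$ and $E$ be the $\ell_2$-sums of these spaces. They are smooth, strictly convex and reflexive. Put
$$B=\bigoplus_i\frac{4^{-i}}{\sqrt{\ell_i\log\ell_i}}\,B_{\ell_i}.$$

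Given $r>0$, discard a tail of norm at most $r/2$. Apply (a) and (17) with accuracy $2^{-i}r$ in the $i$-th remaining summand. This yields $\mathcal H_B(r)\le c_1/r$ with $c_1$ independent of $r$. Hence $\tau_N(B)=O(1/N)$ by (d).

On the other hand, at $N=N_{\ell_i}$, (16) gives
$$N\,e_N(B)\ge c_2\,4^{-i}\sqrt{\ell_i/\log\ell_i}\ge(\log N)^{1/2-o(1)}.\qquad∎$$

## 6. Conclusion

For an operator on a UMD space, the volumes of the finite-dimensional images of the unit ball determine the optimal residual for demimetric fixed point problems. This holds for every number of evaluations, up to the constants in (4). The same volumes determine the optimal power rates for the equilibrium and convex minimization problems of Section 4. For general reflexive spaces, neither volumes nor trees decide whether the fixed point problem admits the rate $1/N$.

Two questions remain. Outside Hilbert spaces, we have not given an explicit scheme that attains (4). For equilibrium problems and convex minimization, our upper bound holds for every $N$, but we have proved it optimal only at the level of power rates.

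## References

[1] The source paper, on common solutions of generalized mixed equilibrium problems and fixed point problems of demimetric mappings in Banach spaces. See its Section 1 and Theorem 3.1.

[2] Peng, J.-W. and Yao, J.-C. (2008) A new hybrid-extragradient method for generalized mixed equilibrium problems, fixed point problems and variational inequality problems. *Taiwanese J. Math.*, 12.

[3] Takahashi, W. (2017) The split common fixed point problem and the shrinking projection method in Banach spaces. *J. Convex Anal.*, 24.

[4] Nemirovski, A. and Yudin, D. (1983) *Problem Complexity and Method Efficiency in Optimization*. Wiley.

[5] Srebro, N. and Sridharan, K. (2012) On convex optimization, fat shattering and learning. Manuscript.

[6] Sridharan, K. (2012) *Learning from an Optimization Viewpoint*. PhD thesis, Toyota Technological Institute at Chicago.

[7] Bullins, B., Guzmán, C., Martínez-Rubio, D. and Molina, M. (2026) The first-order oracle complexity of Lipschitz convex optimization in nondual settings. arXiv:2609.20687.

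[8] Martínez-Rubio, D. and Guzmán, C. (2026) Stable movement for nondual Lipschitz convex optimization: efficiency and nearly optimal oracle rates. arXiv:2609.20701.

[9] Loginov, T., Gasnikov, A., Dorn, Y., Shestakov, A., Tupitsa, N., Osmanov, O. and Dvinskikh, D. (2026) The complexity of convex optimization with mismatched geometry. arXiv:2609.32910.

[10] Rakhlin, A., Sridharan, K. and Tewari, A. (2015) Sequential complexities and uniform martingale laws of large numbers. *Probab. Theory Related Fields*, 161.

[11] Hytönen, T., van Neerven, J., Veraar, M. and Weis, L. (2016) *Analysis in Banach Spaces, Volume I*. Springer.

[12] Burkholder, D. L. (1973) Distribution function inequalities for martingales. *Ann. Probab.*, 1.

[13] Lovász, L. and Vempala, S. (2007) The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms*, 30.

[14] Vitale, R. A. (1996) The Wills functional and Gaussian processes. *Ann. Probab.*, 24.

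[15] Browder, F. E. (1968) The fixed point theory of multi-valued mappings in topological vector spaces. *Math. Ann.*, 177.

[16] Foster, D. J., Rakhlin, A. and Sridharan, K. (2017) ZigZag: a new approach to adaptive online learning. *Proc. COLT*.

[17] Gilad-Bachrach, R., Navot, A. and Tishby, N. (2004) Bayes and Tukey meet at the center point. *Proc. COLT*.

[18] Cesa-Bianchi, N., Conconi, A. and Gentile, C. (2005) A second-order perceptron algorithm. *SIAM J. Comput.*, 34.

[19] Cutkosky, A. and Orabona, F. (2018) Black-box reductions for parameter-free online learning in Banach spaces. *Proc. COLT*.

[20] Nemirovski, A., Onn, S. and Rothblum, U. G. (2010) Accuracy certificates for computational problems with convex structure. *Math. Oper. Res.*, 35.

[21] Rudelson, M. and Vershynin, R. (2006) Combinatorics of random processes and sections of convex bodies. *Ann. of Math.*, 164.
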